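# A Short Convergence Proof for Conjugate Gradient Methods with Powell's Restart Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kou, Zhang, Ai and Liu equipped the Fletcher-Reeves (FR), Polak-Ribière-Polyak (PRP), Hestenes-Stiefel (HS) and Dai-Yuan (DY) methods with Powell's restart test and a generalized improved Wolfe line search. We give a short, self-contained proof that, for their parameter ranges, every infinite run of these methods satisfies $\liminf\|\nabla f(x_k)\|=0$. The objective is assumed to be bounded below with a uniformly continuous gradient, and for HS and PRP the iterates are assumed to be bounded. The proof rests on one observation: if the gradients stay away from zero, then the restarts stop and the steps stay long. Neither the Zoutendijk condition nor the Gilbert-Nocedal theorem is used. Sufficient descent follows from one induction, under explicit restrictions on the parameters. Two examples show that the original PRP statements need correction: the boundedness hypothesis cannot be omitted, and the original parameter condition does not ensure descent.

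**Key words:** *conjugate gradient method, Powell's restart strategy, global convergence, sufficient descent, Wolfe line search*

**Mathematics Subject Classification:** *90C30, 49M37*

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

under the following hypothesis, in which $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.1.** (i) $\inf f>-\infty$.

(ii) $f$ is differentiable and $\nabla f$ is uniformly continuous on $\mathbb R^n$.

Part (ii) holds in particular when $\nabla f$ is Lipschitz continuous. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method starts from $d_1=-g_1$ and iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.2}$$

with stepsizes $\alpha_k>0$. The HS [10], PRP [14, 15], FR [7] and DY [6] choices are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\quad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\quad \beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}. \tag{1.3}$$

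Powell [16] proposed restarting when consecutive gradients are far from orthogonal. Following him, Kou, Zhang, Ai and Liu [11] fix $c\in(0,1)$, use (1.3) when

$$|g_k^Tg_{k+1}|\le c\|g_{k+1}\|^2, \tag{1.4}$$

and take $\beta_k=0$ otherwise. The resulting methods are called HS\*, PRP\*, FR\* and DY\*. Their line search has curvature parameters $\sigma_1,\sigma_2$ and is recalled in Section 2.

The main result of [11] is that these methods satisfy the sufficient descent condition

$$-g_k^Td_k\ge C\|g_k\|^2\quad\text{for all }k,\text{ with }C>0, \tag{1.5}$$

and are globally convergent, which means that every infinite run satisfies

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.6}$$

The convergence proof in [11] reduces each method to the theory of methods without restarts. It starts from the Zoutendijk condition [17]. For HS\* and PRP\* it then invokes the theorem of Gilbert and Nocedal [8]. That theorem is proved by showing that the changes of direction are square summable, using Property (\*) to find many long steps, and combining the two facts on blocks of iterations. A streamlined form of this argument appears in [9]. For FR\* and DY\*, the paper [11] appeals to two separate analyses of Dai and Yuan (see [4, 6]).

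We use the restart test itself instead. When (1.4) holds, the gradient changes by at least $(1-c)\|g_{k+1}\|$. So if (1.6) fails, every such step is long, and the decrease of $f$ yields

$$\sum_k \frac{-g_k^Td_k}{\|d_k\|}<\infty .$$

The Zoutendijk condition gives only the summability of the squares of these terms. With first powers available, the triangle inequality finishes the proof for all four methods. Under Assumption 1.1 we obtain the following.

- HS\* with $c\sigma_2<1$ and PRP\* with $\sigma_2<\infty$ satisfy (1.6) if the iterates are bounded. They satisfy $g_k\to0$ if $f$ is uniformly convex.
- FR\* with $\sigma_2<\infty$ and DY\* with $\sigma_2\le\infty$ satisfy (1.6), with no boundedness hypothesis.
- Condition (1.5) holds for HS\* if $c\sigma_2<1$, for PRP\* if $(1+c)(\sigma_1+\sigma_2)<1$, for FR\* if $\sigma_1+\sigma_2<1$, and for DY\* if $\sigma_2<\infty$.

These statements contain all the descent and convergence results of [11, Sections 3 and 4], except at three points where the printed statements are incorrect.

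1. Theorem 3.7 of [11], on PRP\*, has no boundedness hypothesis, although the theorem of [8] on which it rests assumes a bounded level set. Example 5.1 shows that it is false without one.
2. Lemma 3.5 of [11] asserts sufficient descent for PRP\* when $\sigma_1(1-c)+\sigma_2(1+c)<1$. Example 5.2 refutes this. Our convergence theorem still covers every bounded infinite run with these parameters.
3. The constant in Lemma 4.1 of [11], on FR\*, is zero rather than positive in the permitted case $\sigma_1+\sigma_2=1$. We prove descent and convergence in this case too.

Several of our tools are borrowed. The two-sided induction for descent is Al-Baali's [1], and the estimate for normalized directions is from [8]. The way we avoid sufficient descent in Lemma 2.1 adapts an argument of Dai, Han, Liu, Sun, Yin and Yuan [2]. They also showed by example that bounded level sets are needed for PRP-type methods. The identity (4.1) is from [6], and a common weight for FR and DY is used, with squared norms, in [12].

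Restart tests are also analyzed in [5] and [13]. The method in [13] combines a one-sided form of (1.4) with a second test that bounds $\|d_k\|/\|g_k\|$, and its convergence proof rests on that bound. The paper [5] treats the three-term Beale-Powell algorithm. We have not been able to consult its full text, and we claim no priority for the elementary remark that (1.4) forces long steps.

Section 2 recalls the line search and proves the key lemma. Section 3 treats HS\* and PRP\*, and Section 4 treats FR\* and DY\*. The examples are in Section 5, and Section 6 concludes.

## 2 The Generalized Improved Wolfe Conditions and the Restart Test

Put $m_k=-g_k^Td_k$. The line search of [11], which extends that of [3], accepts any $\alpha_k>0$ for which

$$f(x_{k+1})\le f(x_k)+\min\{\epsilon|f(x_k)|,\ -\delta\alpha_km_k+\eta_k\}, \tag{2.1}$$

$$-\sigma_1m_k\le d_k^Tg_{k+1}\le\sigma_2m_k. \tag{2.2}$$

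Here $\epsilon>0$, $0<\delta\le\sigma_1<1$, $\sigma_2>0$, and the numbers $\eta_k>0$ are summable. The value $\sigma_2=\infty$ means that the right inequality in (2.2) is dropped. If $\sigma_2<\infty$, then (2.2) implies $m_k\ge0$.

An acceptable stepsize exists whenever $m_k>0$. Indeed, $\phi(\alpha)=f(x_k+\alpha d_k)$ is bounded below, so there is a first $\alpha>0$ with $\phi'(\alpha)=-\sigma_1m_k$. This $\alpha$ satisfies (2.2), and also (2.1), because $\phi(\alpha)\le\phi(0)-\sigma_1\alpha m_k$.

A method stops if $g_k=0$. By an *infinite run* we mean an infinite sequence generated by (1.2) that satisfies (2.1), (2.2) and $g_k\ne0$ for all $k$.

The test (1.4) can be written as

$$(1-c)\|g_{k+1}\|^2\le g_{k+1}^Ty_k\le(1+c)\|g_{k+1}\|^2. \tag{2.3}$$

The next lemma uses no formula for $\beta_k$. It needs only that

$$\beta_k\ge0,\quad\text{and}\quad\beta_k=0\ \text{ whenever (1.4) fails.} \tag{2.4}$$

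**Lemma 2.1.** *Let Assumption 1.1 hold, and consider an infinite run satisfying (2.4), $m_k\ge0$ and $\|g_k\|\ge\gamma>0$ for all $k$. Then there are $\ell>0$ and $K$ such that $\|s_k\|\ge\ell$ for all $k\ge K$, and*

$$\sum_{k\ge K}\frac{m_k}{\|d_k\|}<\infty. \tag{2.5}$$

*If $\sigma_2<\infty$, then also*

$$\sum_{k\ge K}\frac{\|g_k\|^2}{\|d_k\|}<\infty. \tag{2.6}$$

*Proof.* Summing (2.1) gives $\sum\alpha_km_k<\infty$. By uniform continuity, there is $\ell>0$ such that

$$\|y_k\|\ge\gamma\min\{1-\sigma_1,\,1-c\}\quad\Longrightarrow\quad\|s_k\|\ge\ell .$$

If $d_k=-g_k$, then (2.2) gives $-g_k^Ty_k\ge(1-\sigma_1)\|g_k\|^2$. Hence $\|y_k\|\ge(1-\sigma_1)\gamma$, and $\alpha_km_k=\|s_k\|\|g_k\|\ge\ell\gamma$. This can happen only finitely often, so (1.4) holds for all $k$ from some $K$ on.

For $k\ge K$, (2.3) gives $\|y_k\|\ge(1-c)\gamma$, and so $\|s_k\|\ge\ell$. In particular $d_k\neq0$, and

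$$z_k:=\frac{m_k}{\|d_k\|}=\frac{\alpha_km_k}{\|s_k\|}\le\frac{\alpha_km_k}{\ell}.$$

This proves (2.5).

Now let $\sigma_2<\infty$. From (1.2), (2.2) and $\beta_k\|d_k\|\le\|d_{k+1}\|+\|g_{k+1}\|$ we get

$$\|g_{k+1}\|^2=m_{k+1}+\beta_kd_k^Tg_{k+1}\le z_{k+1}\|d_{k+1}\|+\sigma_2z_k\bigl(\|d_{k+1}\|+\|g_{k+1}\|\bigr).$$

For large $k$ we have $\sigma_2z_k\le\gamma/2\le\|g_{k+1}\|/2$. Therefore $\|g_{k+1}\|^2/\|d_{k+1}\|\le2(z_{k+1}+\sigma_2z_k)$, and (2.6) follows. □

Under (1.5), the bound (2.6) is immediate from (2.5). The last paragraph of the proof serves only to cover parameters for which (1.5) is not available.

## 3 On the HS and PRP Methods

We begin with descent. Write $r_k=m_k/\|g_k\|^2$, so that (1.5) reads $r_k\ge C$.

**Lemma 3.1.** *Let the stepsizes satisfy (2.2), and put $b=1+c$.*

(i) *If $c\sigma_2<1$, then HS\* satisfies $\displaystyle r_k\ge1-\frac{b\sigma_2}{1+\sigma_2}>0$.*

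(ii) *If $b(\sigma_1+\sigma_2)\le1$, then PRP\* satisfies $\displaystyle r_k>1-\frac{b\sigma_2}{1-b\sigma_1}\ge0$. The last inequality is strict if $b(\sigma_1+\sigma_2)<1$.*

*Proof.* We argue by induction, starting from $r_1=1$. Suppose that $r_k>0$, and put $t_k=-d_k^Tg_{k+1}/m_k\in[-\sigma_2,\sigma_1]$. Then

$$d_k^Ty_k=(1-t_k)m_k>0,\qquad m_{k+1}=\|g_{k+1}\|^2+\beta_kt_km_k .$$

By (2.3), the numerator of $\beta_k$ is $\theta_k\|g_{k+1}\|^2$ with $0\le\theta_k\le b$, where we take $\theta_k=0$ at a restart.

In case (i), since $t/(1-t)$ is increasing for $t<1$,

$$r_{k+1}=1+\theta_k\frac{t_k}{1-t_k}\ge1-\frac{b\sigma_2}{1+\sigma_2}. \tag{3.1}$$

In case (ii) we have $r_{k+1}=1+\theta_kt_kr_k$. Put $R=1/(1-b\sigma_1)>1$. If $0<r_k<R$, then

$$0\le1-b\sigma_2R<r_{k+1}<1+b\sigma_1R=R,$$

which completes the induction. □

PRP\* satisfies (2.4) by (2.3). So does HS\* when $c\sigma_2<1$, because then $d_k^Ty_k>0$. Both methods are therefore covered by the following theorem.

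**Theorem 3.2.** *Let Assumption 1.1 hold and let $\sigma_2<\infty$. In every infinite run satisfying (2.4), either $\liminf\|g_k\|=0$ or $\|x_k\|\to\infty$. In particular, (1.6) holds for every bounded infinite run of PRP\*, and of HS\* with $c\sigma_2<1$.*

*Proof.* Suppose that $\|g_k\|\ge\gamma>0$ for all $k$, and apply Lemma 2.1. For $k\ge K$ put $u_k=d_k/\|d_k\|$. By (1.2),

$$u_{k+1}=\lambda_ku_k-\frac{g_{k+1}}{\|d_{k+1}\|},\qquad\lambda_k=\frac{\beta_k\|d_k\|}{\|d_{k+1}\|}\ge0 .$$

Since $u_k$ and $u_{k+1}$ are unit vectors, $|1-\lambda_k|\le\|g_{k+1}\|/\|d_{k+1}\|$. Hence

$$\|u_{k+1}-u_k\|\le\frac{2\|g_{k+1}\|}{\|d_{k+1}\|}\le\frac2\gamma\,\frac{\|g_{k+1}\|^2}{\|d_{k+1}\|}.$$

The right side is summable by (2.6), so $u_k$ converges to a unit vector $u$. For large $k$ we then have $u^Ts_k=\|s_k\|\,u^Tu_k\ge\ell/2$. Thus $u^Tx_k\to\infty$. □

Recall that $f$ is uniformly convex if, for some $\mu>0$ and all $x,x'$,

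$$(\nabla f(x)-\nabla f(x'))^T(x-x')\ge\mu\|x-x'\|^2 .$$

**Theorem 3.3.** *Let Assumption 1.1 hold, let $\sigma_2<\infty$, and let $f$ be uniformly convex. Then $g_k\to0$ in every infinite run satisfying (2.4). This applies to PRP\*, and to HS\* with $c\sigma_2<1$.*

*Proof.* The minimizer $x^*$ of $f$ satisfies

$$\tfrac\mu2\|x-x^*\|^2\le f(x)-f(x^*),\qquad\mu\|x-x^*\|\le\|\nabla f(x)\| .$$

By (2.1), the sequence $f(x_k)+\sum_{j\ge k}\eta_j$ is nonincreasing, so $f(x_k)$ converges. The first inequality shows that $\{x_k\}$ is bounded. Theorem 3.2 and the second inequality then give a subsequence converging to $x^*$. Hence $f(x_k)\to f(x^*)$. By the first inequality $x_k\to x^*$, and so $g_k\to0$. □

## 4 On the FR and DY Methods

The descent properties come from the same induction as before.

**Lemma 4.1.** *Let the stepsizes satisfy (2.2).*

(i) *DY\* satisfies $r_k>0$ for every $\sigma_2\le\infty$, and $r_k\ge1/(1+\sigma_2)$ if $\sigma_2<\infty$.*

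(ii) *If $\sigma_1+\sigma_2\le1$, then FR\* satisfies $\displaystyle r_k>1-\frac{\sigma_2}{1-\sigma_1}\ge0$. The last inequality is strict if $\sigma_1+\sigma_2<1$.*

*Proof.* DY\* and FR\* have the denominators of HS\* and PRP\*, respectively, and now $\theta_k\in\{0,1\}$. So the proof of Lemma 3.1 applies with $b=1$. If $\sigma_2=\infty$, the equality in (3.1) still gives $r_{k+1}>0$, because $t_k/(1-t_k)>-1$. □

Both methods thus satisfy (2.4). For DY\* we also note that, when there is no restart,

$$m_{k+1}=\|g_{k+1}\|^2-\beta_kd_k^Tg_{k+1}=\beta_k\bigl(d_k^Ty_k-d_k^Tg_{k+1}\bigr)=\beta_km_k. \tag{4.1}$$

**Theorem 4.2.** *Let Assumption 1.1 hold. Then (1.6) holds for every infinite run of FR\* with $\sigma_2<\infty$, and of DY\* with $\sigma_2\le\infty$.*

*Proof.* Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. Put $w_k=\|g_k\|^2$ for FR\* and $w_k=m_k$ for DY\*. In both cases $w_k>0$, and $\beta_k$ is either $0$ or $w_{k+1}/w_k$. Moreover,

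$$\|d_{k+1}\|\le\beta_k\|d_k\|+\frac{w_{k+1}}{\|g_{k+1}\|}.$$

For FR\* this is the triangle inequality in (1.2). For DY\*, the component of $d_{k+1}$ along $g_{k+1}$ has length $m_{k+1}/\|g_{k+1}\|$, and its component orthogonal to $g_{k+1}$ equals that of $\beta_kd_k$.

Dividing by $w_{k+1}$ gives

$$\frac{\|d_{k+1}\|}{w_{k+1}}\le\frac{\|d_k\|}{w_k}+\frac1\gamma .$$

As $\|d_1\|/w_1\le1/\gamma$, it follows that $\|d_k\|/w_k\le k/\gamma$. Thus $\sum_{k\ge K}w_k/\|d_k\|$ diverges. This contradicts (2.6) for FR\* and (2.5) for DY\*. □

## 5 Two Examples

The examples justify the two changes made to the PRP\* statements of [11]. They play no part in the proofs above.

Both use the same interpolation. Take points $x_k$ at mutual distances at least $1$, bounded numbers $f_k$, and bounded vectors $g_k$. Let $\psi$ be a smooth function that equals $1$ near the origin and vanishes for $\|x\|\ge1/3$. Then

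$$f(x)=\sum_k\psi(x-x_k)\bigl[f_k+g_k^T(x-x_k)\bigr] \tag{5.1}$$

is smooth and bounded, has a Lipschitz continuous gradient, and satisfies $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. If $m_k>0$ and $f_{k+1}=f_k-\alpha_km_k$, then (2.1) holds for all admissible $\epsilon$, $\delta$ and $\eta_k$.

**Example 5.1 (Boundedness cannot be omitted).** Let $n=3$, let $c,\sigma_1,\sigma_2$ be any admissible parameters, and put $\kappa=\min\{c,1/2\}$. Take $g_1,g_2$ orthonormal. The first step then satisfies (1.4) and (2.2), and both HS\* and PRP\* give $d_2=-g_1-g_2$.

Suppose that $\|g_k\|=m_k=1$ and $\|d_k\|^2\ge2$, as is the case for $k=2$. The projection of $g_k$ on the plane $d_k^\perp$ has squared length $1-\|d_k\|^{-2}\ge1/2>\kappa^2$. So this plane contains a unit vector $g_{k+1}$ with $g_k^Tg_{k+1}=-\kappa$. With this choice (1.4) and (2.2) hold, and

$$\beta_k^{PRP}=\beta_k^{HS}=1+\kappa,\qquad m_{k+1}=1,\qquad\|d_{k+1}\|\ge(1+\kappa)\|d_k\| .$$

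This defines all $g_k$ and $d_k$.

Now let $x_1=0$. The open unit balls about $x_1,\dots,x_k$ cover a set of length at most $2k$ on the ray from $x_k$ in the direction $d_k$. We can therefore choose $x_{k+1}$ on this ray, outside these balls, with $\|s_k\|\le2k+1$. Since $\|d_k\|$ grows geometrically, the stepsizes $\alpha_k=\|s_k\|/\|d_k\|$ are summable.

Put $f_k=\sum_{j\ge k}\alpha_j$. For the function (5.1), we have constructed an infinite run of both PRP\* and HS\* with $\|g_k\|=1$ for all $k$.

**Example 5.2 (The PRP\* parameter condition of [11] does not give descent).** Let $c=0.8$, $\sigma_1=0.5$ and $\sigma_2=0.45$, so that $\sigma_1(1-c)+\sigma_2(1+c)=0.91<1$. Apply (5.1) in $\mathbb R^2$ to the following data.

| $k$ | $x_k$ | $f_k$ | $g_k$ |
|---|---|---|---|
| 1 | $(0,0)$ | $288$ | $(8,0)$ |
| 2 | $(-8,0)$ | $224$ | $(4,12)$ |
| 3 | $(-28,-12)$ | $0$ | $(-5,0)$ |

Take $\alpha_1=\alpha_2=1$. In the first step, $m_1=64$, $d_1^Tg_2=-32=-\sigma_1m_1$, and (1.4) reads $32\le128$. So $\beta_1=2$ and $d_2=(-20,-12)$.

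In the second step, $m_2=224$, $d_2^Tg_3=100\le\sigma_2m_2$, and (1.4) reads $20\le20$. So $\beta_2=9/32$, and

$$g_3^Td_3=-25+\tfrac9{32}\cdot100=\tfrac{25}8>0 .$$

Thus $d_3$ is an ascent direction, and no stepsize satisfies (2.2) at $k=3$. The error in [11] is in its inequality (3.23), where the factors $1-c$ and $1+c$ must be interchanged when $d_k^Tg_{k+1}<0$.

## 6 Conclusion

Under Assumption 1.1, a run of one of the four restarted methods whose gradients stay away from zero eventually stops restarting and takes only long steps. For HS\* and PRP\*, in the parameter ranges of Theorem 3.2, its directions then converge and its iterates escape to infinity. For FR\* and DY\*, in the ranges of Theorem 4.2, such a run would make the harmonic series converge. This replaces the Zoutendijk condition, the Gilbert-Nocedal theorem and the separate FR and DY analyses by one lemma and two short arguments. The saving comes from the restart test, so the argument does not reprove those classical theorems for methods without restarts.
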